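# The best phase transition of $\ell_1$ interpolators over all designs – a random duality view

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact recovery of sparse vectors by the minimum $\ell_1$ norm interpolator (basis pursuit) when the $m\times n$ design may be any matrix. For a fraction $\varepsilon$ of nonzero entries with random positions and signs, the least workable ratio $m/n$ is a sharp threshold $\alpha^*(\varepsilon)$, which we characterize by a variational formula over feature covariances. Gaussian designs with block-correlated features succeed above it. Below it, every matrix has exponentially small success probability.

Blocks of size one give the Donoho–Tanner curve. We prove that this curve is optimal over all matrices in the dense limit, where $1-\alpha^*(\varepsilon)\sim\frac2\pi(1-\varepsilon)^2$, and that $\alpha^*(\varepsilon)\ge 2\varepsilon-\varepsilon^2$ throughout. Spatially coupled Gaussian designs never beat the curve. Weakly correlated pairs of features beat it wherever it lies at or below $m/n=0.13$.

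**Index Terms: Basis pursuit; Interpolators; Phase transitions; Optimal design; Correlations.**

## 1 Introduction

The sample complexity of the minimum $\ell_1$ norm interpolator is known exactly for standard Gaussian features. Two lines of work raise the question of how good that benchmark is.

The first concerns precise thresholds. Donoho and Tanner located the Gaussian transition by counting faces of polytopes [7, 9], and Gaussian comparison arguments later recovered it [23, 24]. The same curve holds for many other random matrices [4, 21] and has been observed for deterministic ones [18]. It is natural to suspect that it is a limit of the estimator itself.

The second concerns design. Information theory requires only about one measurement per nonzero entry [27]. Message passing reaches this limit when the matrix is spatially coupled [8, 15], so for that decoder the choice of matrix matters a great deal.

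We ask what the best matrix can do for $\ell_1$ minimization. Gaussian comparison does not apply directly to an arbitrary matrix. We show, however, that any successful matrix can be converted into the covariance of an equally successful Gaussian design. Correlated Gaussian designs therefore determine the optimum over all matrices.

## 2 Mathematical model and definitions

We observe $y=X\bar\beta$ with $X\in\mathbb R^{m\times n}$ and solve

$$\min_\beta\ \|\beta\|_1\quad\text{subject to}\quad X\beta=y. \tag{1}$$

The matrix $X$ *recovers* $\bar\beta$ if $\bar\beta$ is the unique solution of (1). By Lemma 1 below, this depends only on the sign pattern $\omega=\mathrm{sign}(\bar\beta)\in\{-1,0,1\}^n$.

### 2.1 Dimensions

We work in the proportional regime $m=\lfloor\alpha n\rfloor$, $n\to\infty$. The sparsity $\varepsilon\in(0,1)$ is fixed, and $\gamma=1-\varepsilon$. Unmarked norms are Euclidean.

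### 2.2 Statistics

An *$\varepsilon$-pattern* has independent entries, equal to $0$ with probability $\gamma$ and to each of $\pm1$ with probability $\varepsilon/2$. For a fixed $X$, let $p_\varepsilon(X)$ be the probability that $X$ recovers an $\varepsilon$-pattern. Fixed signals are treated in Corollary 1.

The letter $g$ denotes a standard normal scalar or vector independent of the pattern. Its one-dimensional density and upper tail are $\phi$ and $Q$.

### 2.3 Thresholds

The object of interest is

$$\alpha^*(\varepsilon)=\inf\Big\{\alpha:\ \max_{X\in\mathbb R^{\lfloor\alpha n\rfloor\times n}}p_\varepsilon(X)\to1\Big\}. \tag{2}$$

For a pattern $\omega$ of length $d$, define a face of the cube and its support function:

$$F_\omega=\{q\in[-1,1]^d:\ q_i=\omega_i\text{ whenever }\omega_i\ne0\},$$

$$f_\omega(h)=\max_{q\in F_\omega}q^Th=\sum_{\omega_i\ne0}\omega_ih_i+\sum_{\omega_i=0}|h_i|.$$

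For a positive definite $d\times d$ matrix $\Sigma$ and an $\varepsilon$-pattern $\omega$, set

$$R_\varepsilon(\Sigma)=\frac1d\,\mathbb E\min_{q\in F_\omega}\|g-\Sigma^{-1/2}q\|^2,\qquad \Delta(\varepsilon)=\inf_{d\ge1}\ \inf_{\Sigma\succ0}R_\varepsilon(\Sigma). \tag{3}$$

The term $d=1$ is the Donoho–Tanner weak threshold, in the form given in [2]:

$$\alpha_{DT}(\varepsilon)=\min_{t>0}\big\{\varepsilon(1+t^2)+\gamma\,\mathbb E(|g|-t)_+^2\big\}. \tag{4}$$

### 2.4 Relevant literature and our contributions

Precise results in the literature concern particular classes of matrices. These include the universality theorems [4, 21] and a recent criterion in terms of the row-space projection [28]. Correlated Gaussian designs with a prescribed covariance are analyzed in [5, 14]. Takeda and Kabashima [26] treated correlations between neighboring features by the replica method and found a slight loss.

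The standard lower bounds valid for every matrix [11, 16] require recovery of *all* sparse vectors and determine only the order of $m$. Recovery of *most* patterns corresponds to maximizing the number of faces of a centrally symmetric polytope. Novik's survey [20, Section 4] describes that problem as wide open, and [3] gives constructions for fixed sparsity.

Our contributions are the following.

1. The optimal threshold is $\alpha^*=\Delta$, with an exponential converse for every matrix (Theorem 1).
2. We have $\alpha^*\ge1-\gamma^2$, and $1-\alpha^*=\frac2\pi\gamma^2(1+O(\gamma))$ as $\gamma\to0$ (Theorem 2). We know of no earlier converse for arbitrary matrices that matches the constant of the Gaussian weak threshold.
3. Spatially coupled Gaussian designs do not improve on $\alpha_{DT}$ at any sparsity (Theorem 3).
4. Correlated pairs give $\alpha^*<\alpha_{DT}$ for all $\varepsilon<\varepsilon_c\approx0.027$ (Theorem 4).

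An informal evaluation suggests that the bound $1-\gamma^2$ could also be extracted from the Adin–Stanley upper bound theorem for centrally symmetric spheres (see [20]). We give a direct proof of it.

## 3 Precise analysis of the optimal threshold

We first derive an upper bound by random duality. We then show that it is tight against all matrices.

### 3.1 Correlated Gaussian designs

**1) Algebraic characterization.** The following facts are standard.

**Lemma 1.**

(a) $X$ recovers the vectors with pattern $\omega$ if and only if $f_\omega(h)>0$ for all nonzero $h\in\ker X$.

(b) In that case $F_\omega$ meets the row space of $X$.

(c) Recovery persists when entries of $\omega$ are set to zero, and when columns with $\omega_i=0$ are deleted. In particular, deleting columns cannot decrease $p_\varepsilon$.

*Proof.* For small $u>0$ we have $\|\bar\beta+uh\|_1=\|\bar\beta\|_1+uf_\omega(h)$, so convexity gives (a). If the compact convex set $F_\omega$ missed the row space, strict separation would give $h\in\ker X$ with $f_\omega(h)<0$. This proves (b). For (c), setting an entry to zero can only increase $f_\omega$, and deleting column $i$ restricts the kernel to $h_i=0$. ∎

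**2) The random dual.** Fix $d$ and $\Sigma$, and suppose that $d$ divides $n$. Let $\Sigma_n$ be block diagonal with $n/d$ copies of $\Sigma$. Take $X=Z\Sigma_n^{1/2}$, where $Z$ has independent standard normal entries.

As in the correlated-feature analyses [5, 25], we move the covariance from the matrix into the feasible set. Put

$$\Omega=\{v:\ \|v\|=1,\ f_\omega(\Sigma_n^{-1/2}v)\le0\}.$$

Recovery fails exactly when $Zv=0$ for some $v\in\Omega$, so we may assume that $\Omega$ is nonempty. Gordon's theorem [13] (see also [6, Theorem 3.2]) gives

$$\mathbb E_Z\min_{v\in\Omega}\|Zv\|\ge\sqrt{m-1}-w,\qquad w=\mathbb E_g\max_{v\in\Omega}g^Tv.$$

The minimum is 1-Lipschitz in $Z$. Hence the failure probability given $\omega$ is at most $\exp(-\frac12(\sqrt{m-1}-w)_+^2)$.

**3) Evaluating the random dual.** We bound $w$ by polarity, following [6, 22, 23]. For $v\in\Omega$ and $q\in F_\omega$ we have $v^T\Sigma_n^{-1/2}q\le0$, and so $g^Tv\le\|g-\Sigma_n^{-1/2}q\|$. Therefore

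$$w^2\le\mathbb E_g\min_{q\in F_\omega}\|g-\Sigma_n^{-1/2}q\|^2.$$

The right side is a sum of $n/d$ independent bounded functions of the blocks of $\omega$. Its mean is $nR_\varepsilon(\Sigma)$, and Hoeffding's inequality applies. If $d$ does not divide $n$, we use the next multiple of $d$ and delete the surplus columns. This proves the following.

**Lemma 2.** If $\alpha>R_\varepsilon(\Sigma)$, the design above satisfies $\mathbb E\,p_\varepsilon(X)\ge1-e^{-cn}$ for some $c>0$ and all large $n$. In particular, $\alpha^*\le\Delta$.

### 3.2 Arbitrary designs

**4) Tightness.** Now let $X$ be any $m\times n$ matrix, and let $P$ be the orthogonal projector onto its kernel. Set

$$\theta=\sqrt{\frac8n\ln\frac1{p_\varepsilon(X)}}.$$

This is finite because the zero pattern is always recovered. We begin with a blowing-up argument of the kind used for strong converses in information theory [1].

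**Lemma 3.** There is a map $\omega\mapsto q(\omega)\in F_\omega$ such that $\mathbb E\|Pq(\omega)\|^2\le\theta n$ for an $\varepsilon$-pattern $\omega$.

*Proof.* Let $H(\omega)$ be the Hamming distance from $\omega$ to the nearest recovered pattern $\tilde\omega$. By the bounded differences inequality,

$$p_\varepsilon(X)=\mathbb P(H=0)\le\exp\big(-2(\mathbb EH)^2/n\big),$$

so $4\,\mathbb EH\le\theta n$.

Lemma 1(b) gives $\tilde q\in F_{\tilde\omega}$ with $P\tilde q=0$. Obtain $q(\omega)$ from $\tilde q$ by overwriting the entries on the support of $\omega$ with those of $\omega$. At most $H$ entries change, each by at most 2. Thus $\|Pq(\omega)\|^2\le4H$. ∎

Lemma 3 places the origin near the projected face $PF_\omega$. To bound (3), we need a Gaussian vector to lie near a dilate of that face. The next lemma achieves this at a slightly smaller sparsity.

**Lemma 4.** Let $0<\varepsilon_0<\varepsilon$ and $M>0$. Put $\eta=(\varepsilon-\varepsilon_0)/(1-\varepsilon_0)$ and $\kappa_M=(\mathbb E(|g|-M)_+^2)^{1/2}$. Every $m\times n$ matrix satisfies

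$$\Delta(\varepsilon_0)\le\frac mn+\Big(\kappa_M+\frac{3M}\eta\sqrt\theta\Big)^2. \tag{5}$$

*Proof.* Let $\omega$ be an $\varepsilon_0$-pattern with support $S$.

*Creating slack off the support.* Replace each zero of $\omega$, independently with probability $\eta$, by a uniform sign. The result $\omega'$ is an $\varepsilon$-pattern. Define

$$\bar q(\omega)=\mathbb E[q(\omega')\mid\omega].$$

On $S$ this vector equals $\omega$. For $i\notin S$, the events $\omega_i'=1$ and $\omega_i'=-1$ contribute $\eta/2$ and $-\eta/2$ to $\bar q_i$, so $|\bar q_i|\le1-\eta$. By Jensen's inequality, $\mathbb E\|P\bar q(\omega)\|^2\le\theta n$.

*Matching a Gaussian vector on the support.* Let $x$ be the vector $g/M$ with its entries clipped to $[-1,1]$. Given $(g,\omega)$, draw a pattern $\omega''$ with support $S$ whose signs are independent with means $x_i$. The $x_i$ are independent, symmetric and independent of $S$. Hence $\omega''$ is unconditionally an $\varepsilon_0$-pattern. The vector

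$$z=\mathbb E[\bar q(\omega'')\mid g,\omega]$$

therefore lies in $[-1,1]^n$, agrees with $x$ on $S$, and satisfies $\mathbb E\|Pz\|^2\le\theta n$.

*Combining the two.* Put $q^*=\bar q(\omega)+\frac\eta2(x-z)$. The correction vanishes on $S$ and has entries of size at most $\eta$ elsewhere, so $q^*\in F_\omega$. With $L=2M/\eta$,

$$Pg-LPq^*=P(g-Mx)-LP\bar q(\omega)+MPz.$$

Since $L+M\le3M/\eta$, Minkowski's inequality gives

$$\mathbb E\|Pg-LPq^*\|^2\le n\Big(\kappa_M+\frac{3M}{\eta}\sqrt\theta\Big)^2.$$

In (3), choose $d=n$ and $\Sigma^{-1/2}=LP+\mu(I-P)$ with $\mu>0$. Then

$$\|g-\Sigma^{-1/2}q^*\|^2=\|Pg-LPq^*\|^2+\|(I-P)(g-\mu q^*)\|^2.$$

The projector $I-P$ has rank at most $m$, so the last term has mean at most $(\sqrt m+\mu\sqrt n)^2$. Letting $\mu\to0$ proves (5). ∎

It remains to remove the loss in sparsity.

**Lemma 5.** If $\varepsilon_0<\varepsilon$, then $\alpha^*(\varepsilon)\le(\varepsilon/\varepsilon_0)\,\alpha^*(\varepsilon_0)$.

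*Proof.* Fix $\alpha>\alpha^*(\varepsilon_0)$ and $\zeta>0$. Let $u=\varepsilon_0/\varepsilon$ and $N=\lceil(1+\zeta)n/u\rceil$. Choose $\lfloor\alpha N\rfloor\times N$ matrices $X$ with $p_{\varepsilon_0}(X)\to1$.

Form a set $J$ by keeping each column independently with probability $u$. An $\varepsilon$-pattern on $J$, extended by zeros, is an $\varepsilon_0$-pattern. Lemma 1(c) then gives $\mathbb E_J\,p_\varepsilon(X_J)\to1$. Also $\mathbb P(|J|\ge n)\to1$.

Hence there are deterministic sets $J$ with $|J|\ge n$ and $p_\varepsilon(X_J)\to1$. Deleting surplus columns yields $\alpha^*(\varepsilon)\le(1+\zeta)\alpha/u$. ∎

These lemmas combine into the main result.

**Theorem 1 (Optimal threshold).** For every $\varepsilon\in(0,1)$,

$$\alpha^*(\varepsilon)=\inf_{d\ge1}\ \inf_{\Sigma\succ0}\ \frac1d\,\mathbb E\min_{q\in F_\omega}\|g-\Sigma^{-1/2}q\|^2.$$

This function is continuous and nondecreasing. Moreover:

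(a) If $\alpha>\alpha^*(\varepsilon)$, there is a fixed block $\Sigma$ for which the design with independent $N(0,\Sigma_n)$ rows fails with exponentially small probability.

(b) If $\alpha<\alpha^*(\varepsilon)$, there is $c=c(\alpha,\varepsilon)>0$ such that $p_\varepsilon(X)\le e^{-cn}$ for every $n$ and every matrix $X$ with $n$ columns and at most $\alpha n$ rows.

*Proof.* Apply Lemma 4 to matrices with $p_\varepsilon\to1$, so that $\theta\to0$, and then let $M\to\infty$. This gives $\Delta(\varepsilon_0)\le\alpha^*(\varepsilon)$ for $\varepsilon_0<\varepsilon$. Together with Lemmas 2 and 5,

$$\alpha^*(\varepsilon_0)\le\Delta(\varepsilon_0)\le\alpha^*(\varepsilon)\le\frac\varepsilon{\varepsilon_0}\alpha^*(\varepsilon_0).$$

Monotonicity and continuity follow, and letting $\varepsilon\downarrow\varepsilon_0$ gives $\alpha^*=\Delta$. Part (a) is then Lemma 2.

For (b), choose $\varepsilon_0<\varepsilon$ with $\Delta(\varepsilon_0)>\alpha$, and then $M$ with $\kappa_M^2<\Delta(\varepsilon_0)-\alpha$. Inequality (5) forces $\theta\ge\theta_0$ for some $\theta_0(\alpha,\varepsilon)>0$. Thus $p_\varepsilon(X)\le e^{-\theta_0^2n/8}$. ∎

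**Corollary 1 (Fixed signals).** Let $k=\lfloor\varepsilon n\rfloor$. If $\alpha>\alpha^*(\varepsilon)$, some random matrix recovers each fixed $k$-sparse vector with probability $1-o(1)$, uniformly in the vector. If $\alpha<\alpha^*(\varepsilon)$, every matrix recovers an exponentially small fraction of the $2^k\binom nk$ patterns with $k$ nonzero entries.

*Proof.* For the first claim, take $\varepsilon'>\varepsilon$ with $\alpha^*(\varepsilon')<\alpha$. With probability $1-o(1)$, a uniform pattern with $k$ nonzero entries can be obtained by zeroing entries of an $\varepsilon'$-pattern. Apply Lemma 1(c), and multiply the matrix by a uniform signed permutation.

For the second claim, an $\varepsilon$-pattern has exactly $k$ nonzero entries with probability of order $n^{-1/2}$, and it is then uniform. Apply Theorem 1(b). ∎

## 4 Limits on what a design can gain

In Sections 4.1 and 4.2 we fix $\alpha>\alpha^*(\varepsilon)$ and a sequence of $\lfloor\alpha n\rfloor\times n$ matrices with $p_\varepsilon(X)\to1$.

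### 4.1 All sparsities

We use a leave-one-out argument similar to the distribution-free least squares bound of [19]. For $\lambda>0$, put $C=I-P+\lambda I$. Let $S$ be the support of an $\varepsilon$-pattern, and let $T=\frac1n\mathbb E\,\mathrm{tr}\,(C_{SS})^{-1}$.

The signs are independent given $S$. Using the vector $q(\omega)$ of Lemma 3 as a competitor,

$$nT=\mathbb E\,\omega_S^T(C_{SS})^{-1}\omega_S=\mathbb E\min_{z:\,z_S=\omega_S}z^TC^{-1}z\le n+\frac{\theta n}\lambda. \tag{6}$$

Write $S_i=S\setminus\{i\}$ and

$$v_i=C_{ii}-C_{iS_i}(C_{S_iS_i})^{-1}C_{S_ii}>0.$$

This variable is independent of $\omega_i$. For $i\in S$, the $i$th diagonal entry of $(C_{SS})^{-1}$ is $1/v_i$. Hence $nT=\varepsilon\sum_i\mathbb E\,v_i^{-1}$.

The eigenvalues of $C$ belong to $\{\lambda,1+\lambda\}$, so $C^2\succeq C-\lambda I$. Therefore

$$\gamma\sum_i\mathbb Ev_i=\mathbb E\sum_{i\notin S}v_i=\mathrm{tr}\,C-\mathbb E\,\mathrm{tr}\big[(C_{SS})^{-1}(C^2)_{SS}\big]\le n(\alpha+\lambda-\varepsilon+\lambda T).$$

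The Cauchy–Schwarz inequality gives $\varepsilon\gamma\le T(\alpha+\lambda-\varepsilon+\lambda T)$. By (6), $T\le1+o(1)$. Letting $n\to\infty$ and then $\lambda\to0$, we obtain

$$\alpha\ge\varepsilon+\varepsilon\gamma=1-\gamma^2. \tag{7}$$

### 4.2 The dense limit

Dropping the positive part in (4) and taking $t=\gamma\sqrt{2/\pi}$ gives

$$\alpha_{DT}\le1-\frac2\pi\gamma^2. \tag{8}$$

In particular, we may take $\alpha<1$. Two published results let us close the gap between (7) and (8) as $\gamma\to0$.

- **Forster [10].** Suppose that $n\ge r$ and that any $r$ of $b_1,\dots,b_n\in\mathbb R^r$ are linearly independent. Then there is an invertible $G$ such that the unit vectors $u_i=Gb_i/\|Gb_i\|$ satisfy $\sum_iu_iu_i^T=(n/r)I$.
- **Goldstein [12].** Let $\xi_l$ be independent and centered, with total variance $\sigma^2$. The Wasserstein-1 distance between $\sum_l\xi_l$ and $N(0,\sigma^2)$ is at most $\sigma^{-2}\sum_l\mathbb E|\xi_l|^3$.

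Let $r=n-m$, and let $B\in\mathbb R^{n\times r}$ have linearly independent columns in $\ker X$. Each recovered pattern satisfies $f_\omega(Bz)>0$ on the unit sphere. These are finitely many open conditions on $B$. We can therefore perturb $B$, preserving all of them, so that its rows $b_i$ satisfy Forster's hypothesis. Scale $G$ so that the weights $w_i=\|Gb_i\|$ sum to one.

Consider the test vector

$$h=-BG^T\sum_l\omega_lu_l.$$

Its entries are $h_i=-w_i(\omega_i+U_i)$, where $U_i=\sum_{l\ne i}\omega_l\,u_i^Tu_l$. Thus $f_\omega(h)=\sum_iw_iY_i$ with

$$Y_i=-\omega_i^2-\omega_iU_i+\mathbf 1\{\omega_i=0\}|U_i|.$$

The variable $U_i$ is independent of $\omega_i$. Its summands are bounded by one, and its variance is $\varepsilon(n/r-1)=\varepsilon m/r$. Goldstein's bound gives

$$\mathbb EY_i\le-\varepsilon+\gamma\Big(1+\sqrt{\frac{2\varepsilon m}{\pi r}}\Big). \tag{9}$$

The right side does not depend on $i$, so it also bounds $\mathbb Ef_\omega(h)$, whatever the weights are.

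On the other hand, $\mathbb EY_i^2=\mathbb E(\omega_i+U_i)^2=\varepsilon n/r$. By convexity, $\mathbb Ef_\omega(h)^2\le\varepsilon n/r$. Since $f_\omega(h)\ge0$ on recovered patterns,

$$\mathbb Ef_\omega(h)\ge-\sqrt{(1-p_\varepsilon(X))\,\varepsilon n/r}\longrightarrow0.$$

Comparison with (9) yields

$$\varepsilon-\gamma\le\gamma\sqrt{\frac{2\varepsilon\alpha}{\pi(1-\alpha)}}. \tag{10}$$

**Theorem 2 (Bounds for all matrices).** For every $\varepsilon\in(0,1)$,

$$\frac2\pi\gamma^2\le1-\alpha_{DT}(\varepsilon)\le1-\alpha^*(\varepsilon)\le\gamma^2.$$

For $\varepsilon>1/2$, also

$$\frac{1-\alpha^*(\varepsilon)}{\alpha^*(\varepsilon)}\le\frac2\pi\,\frac{\varepsilon\gamma^2}{(1-2\gamma)^2}.$$

In particular, as $\gamma\to0$, both $1-\alpha^*$ and $1-\alpha_{DT}$ equal $\frac2\pi\gamma^2(1+O(\gamma))$.

*Proof.* Let $\alpha\downarrow\alpha^*(\varepsilon)$ in (7) and (10), and use (8) together with $\alpha^*\le\alpha_{DT}$. ∎

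Thus no matrix lets (1) reach the information-theoretic ratio $\alpha=\varepsilon$. In the dense limit, the standard Gaussian design has the optimal leading constant.

### 4.3 Spatially coupled designs

Partition the columns into groups of sizes $n_j$, with $\min_jn_j/\ln n\to\infty$. Suppose that the law of $X$ is invariant under orthogonal transformations of the columns within each group. This includes independent centered Gaussian entries whose variance depends arbitrarily on the row and on the column group, as in [8, 15].

For a closed convex cone $D$, let $\delta(D)$ be its statistical dimension, the mean squared norm of the projection of $g$ onto $D$. We use two results from [2].

- **Theorem I.** Let $D,K\subset\mathbb R^d$ be convex cones, $O$ a Haar orthogonal matrix, $\zeta\in(0,1)$ and $a=\sqrt{8\ln(4/\zeta)}$. Then $\mathbb P(K\cap OD\ne\{0\})$ is at most $\zeta$ if $\delta(D)+\delta(K)\le d-a\sqrt d$. It is at least $1-\zeta$ if $\delta(D)+\delta(K)\ge d+a\sqrt d$.
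- **Proposition 4.5.** If a pattern of length $d$ has $k$ nonzero entries, $0<k<d$, then $\delta(\{f_\omega\le0\})/d$ is within $2/\sqrt{kd}$ of $\alpha_{DT}(k/d)$.

**Theorem 3 (Spatial coupling).** For such designs, $\mathbb E\,p_\varepsilon(X)\to0$ whenever $\alpha<\alpha_{DT}(\varepsilon)$.

*Proof.* We apply the kinematic formula one group at a time, in the spirit of [17]. Let $\omega^{(j)}$ be the pattern on group $j$, and let $D_j=\{f_{\omega^{(j)}}\le0\}$. Take $\zeta=n^{-2}$ and

$$\ell_j=\max\{0,\lfloor\delta(D_j)-2a\sqrt{n_j}\rfloor\}.$$

The function $\alpha_{DT}$ is concave, hence continuous on $(0,1)$. By Proposition 4.5 and the law of large numbers, $\frac1n\sum_j\ell_j\to\alpha_{DT}(\varepsilon)$ in mean. So $\sum_j\ell_j>m$ with probability $1-o(1)$. Fix such a pattern.

Let $E_j\subset\mathbb R^{n_j}$ be a subspace of dimension $\ell_j$, and let the $O_j$ be independent Haar matrices. For every closed convex cone $K$,

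$$\mathbb P(K\cap O_jD_j\ne\{0\})\ge\mathbb P(K\cap O_jE_j\ne\{0\})-\zeta. \tag{11}$$

This is trivial if $\ell_j=0$. If $\delta(K)+\ell_j\le n_j-a\sqrt{n_j}$, the probability on the right is at most $\zeta$. In the remaining case, the probability on the left is at least $1-\zeta$.

Fix $X$. By dimension counting, $\ker X$ meets $\prod_jO_jE_j$ nontrivially. Replace the $E_j$ by the $D_j$ one at a time, and at step $j$ condition on the other rotations. Consider the kernel vectors that satisfy the constraints of all other groups.

If a nonzero such vector vanishes on group $j$, the intersection is nontrivial for both choices. Otherwise, apply (11) to the polyhedral cone $K$ obtained by projecting these vectors onto group $j$. Each step loses probability at most $\zeta$.

Consequently, $\ker X$ meets $\prod_jO_jD_j$ nontrivially with probability at least $1-1/n$. By invariance of the law of $X$, the same holds for $\prod_jD_j$ when $X$ is random. On that product $f_\omega\le0$, so recovery fails by Lemma 1(a). ∎

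### 4.4 Numerical values

The table evaluates Theorem 2 and (4), with the endpoints rounded outward.

| $\varepsilon$ | Lower bound on $\alpha^*$ | Upper bound $\alpha_{DT}$ |
|---|---|---|
| 0.50 | 0.750 | 0.832 |
| 0.75 | 0.937 | 0.960 |
| 0.90 | 0.9911 | 0.9937 |
| 0.95 | 0.9981 | 0.9985 |

## 5 Inter-column correlations

We now show that blocks of size two can improve on (4).

### 5.1 Analysis of a correlated pair

Let $\Sigma^{-1}=t^2C$, where $C$ is the $2\times2$ correlation matrix with off-diagonal entry $\rho\in(-1,1)$. Put $u=C^{1/2}g$. Let $q$ maximize $2u^Tq-q^TCq$ over $tF_\omega$, and set $h=u-Cq$. Then

$$2R_\varepsilon(\Sigma)=2-\mathbb E\,u^Tq-\mathbb E\,h^Tq. \tag{12}$$

Given $\omega$, the map $u\mapsto q$ is Lipschitz and piecewise affine. Let $J=\{i:|q_i|<t\}$. Almost everywhere, the Jacobian equals $(C_{JJ})^{-1}$ on $J\times J$ and vanishes elsewhere. Gaussian integration by parts therefore gives $\mathbb E\,u^Tq=\mathbb E|J|$.

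Let $Y$ be the value of $h_1$ when $q_1$ is frozen at $t$ and $q_2$ is optimized. It is independent of $\omega_1$. The objective, maximized over $q_2$, is strictly concave in $q_1$ with derivative $2h_1$. So when $\omega_1=0$, we have $q_1=t$ exactly if $Y\ge0$, and $h_1=0$ if $|q_1|<t$. The symmetry $(u,\omega)\mapsto(-u,-\omega)$ handles the endpoint $-t$. Hence

$$\mathbb P(1\in J)=\gamma\big(1-2\mathbb P(Y\ge0)\big),\qquad \mathbb E\,h_1q_1=t\big(\varepsilon\,\mathbb EY+2\gamma\,\mathbb EY_+\big). \tag{13}$$

Define $e_t(x)$ as $x$ minus its projection onto $tF_{\omega_2}$. Thus $e_t(x)=x-t\omega_2$ if $\omega_2\ne0$, and $e_t$ is soft thresholding otherwise. Substitution gives

$$Y=(u_1-\rho u_2)-t(1-\rho^2)+\rho\,e_t(u_2-\rho t).$$

The first term is $N(0,1-\rho^2)$ and is independent of $(u_2,\omega_2)$.

Reparametrize by $s=t\sqrt{1-\rho^2}$ and $b=\rho/\sqrt{1-\rho^2}$, so that $t=s\sqrt{1+b^2}$. Define

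$$W=s-b\,e_t(u_2-bs),\qquad \chi(w)=\varepsilon+2\gamma Q(w),\qquad \psi(w)=2\gamma\phi(w)-w\chi(w).$$

Integrating out $u_1-\rho u_2$ in (13) and inserting the result in (12), we obtain the exact formula

$$R_\varepsilon(\Sigma)=\mathbb E\big[\chi(W)-s\,\psi(W)\big]. \tag{14}$$

### 5.2 Expansion around independent features

We have $\psi'=-\chi$ and $\psi(0)>0$, so $\psi$ has a unique positive root $\tau$. At $b=0$, the derivative of (14) in $s$ is $-2\psi(s)$. Thus $\tau$ is the minimizer in (4). Writing $\alpha_1=\alpha_{DT}(\varepsilon)$,

$$\chi(\tau)=\alpha_1,\qquad 2\gamma\phi(\tau)=\tau\alpha_1. \tag{15}$$

The moments $M_j(t,x)=\mathbb E\,e_t(g+x)^j$ are smooth for $t>0$, and they are odd in $x$ when $j$ is odd. Almost everywhere, $e_t'=1$ where $e_t\ne0$, and $e_t'=0$ elsewhere. At $(t,x)=(\tau,0)$ this gives

$$\partial_xM_1=\alpha_1,\qquad M_2=\alpha_1,\qquad \partial_xM_3=3\alpha_1.$$

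Direct integration and (15) give

$$M_4=(\tau^4+6\tau^2+3)\chi(\tau)-2\gamma(\tau^3+5\tau)\phi(\tau)=\alpha_1(\tau^2+3).$$

Choose $s=\tau-\frac12\tau\alpha_1b^2$, let $b\downarrow0$, and put $V=W-\tau$. Then $t=\tau+O(b^2)$ and $\mathbb E|V|^j=O(b^j)$. The moment values above yield

$$\begin{aligned}\mathbb EV&=\tfrac12\tau\alpha_1b^2+O(b^3),&\mathbb EV^2&=\alpha_1b^2+O(b^3),\\ \mathbb EV^3&=\tau\alpha_1\big(3-\tfrac32\alpha_1\big)b^4+O(b^5),&\mathbb EV^4&=\alpha_1(\tau^2+3)b^4+O(b^5).\end{aligned} \tag{16}$$

Since $\psi'(\tau)=-\alpha_1$ and $\psi''(\tau)=\tau\alpha_1$, the terms of order $b^2$ in $\mathbb E\psi(W)$ cancel. Hence $(s-\tau)\mathbb E\psi(W)=O(b^5)$, and (14) becomes

$$R_\varepsilon(\Sigma)=\mathbb E\Psi(W)+O(b^5),\qquad \Psi=\chi-\tau\psi.$$

By (15), $\Psi(\tau)=\alpha_1$ and $\Psi'(\tau)=0$. Also $\Psi''(w)=2\gamma\phi(w)(w-\tau)$. So the second, third and fourth derivatives at $\tau$ are $0$, $\tau\alpha_1$ and $-2\tau^2\alpha_1$, and the fifth derivative is bounded. Taylor's formula and (16) give

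$$R_\varepsilon(\Sigma)=\alpha_1+\frac{\tau^2\alpha_1^2}{12}\big(3(1-\alpha_1)-\tau^2\big)b^4+O(b^5). \tag{17}$$

To determine the sign, put $N(\tau)=2\phi(\tau)+\tau(1-2Q(\tau))$, so that $N'=1-2Q$. Equations (15) read $\gamma=\tau/N$ and $\alpha_1=2\phi/N$. Both $\varepsilon$ and $\alpha_1$ are thus strictly decreasing in $\tau$.

The coefficient in (17) is negative exactly when

$$\Lambda(\tau)=\tau N(\tau)-3(1-2Q(\tau))>0.$$

We have $\Lambda(0)=0$, and $\Lambda'=2\tau(1-2Q)-4\phi$ increases from a negative value to infinity. So $\Lambda$ has one positive root, $\tau_c\approx1.6152$, and is positive beyond it.

**Theorem 4 (Correlated pairs).** Let $\varepsilon_c=1-\tau_c/N(\tau_c)\approx0.0270$, for which $\alpha_{DT}(\varepsilon_c)\approx0.1304$. For every $\varepsilon<\varepsilon_c$,

$$\alpha^*(\varepsilon)<\alpha_{DT}(\varepsilon).$$

A strict improvement is achieved by a Gaussian design whose features form independent pairs, and the correlation within each pair can be taken arbitrarily small.

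*Proof.* For $\varepsilon<\varepsilon_c$ and all sufficiently small $b>0$, (17) gives $R_\varepsilon(\Sigma)<\alpha_{DT}(\varepsilon)$. Apply Lemma 2. ∎

For $\varepsilon>\varepsilon_c$ the coefficient in (17) is positive. This is consistent with the small loss found in [26] at $\varepsilon=1/2$ for a related covariance.

## 6 Conclusion

We characterized the best phase transition that any design can give the minimum $\ell_1$ norm interpolator. The transition is sharp, and block-correlated Gaussian designs attain it. The Donoho–Tanner curve is asymptotically optimal in the dense limit and cannot be improved by spatial coupling. It is strictly suboptimal wherever it lies at or below $0.13$.

The characterization is an infimum over block sizes, and we do not obtain a closed form at intermediate sparsities. In particular, it remains open whether $\alpha^*=\alpha_{DT}$ holds exactly on an interval ending at $\varepsilon=1$.
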